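# Nonuniform Sparse Approximation with Fourier Basis: The Optimal Tradeoff Between Terms and Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In nonuniform sparse approximation, each of the $N$ points of a signal has an importance, and we seek $B$ dictionary vectors whose combination has the least importance-weighted squared error. Muthukrishnan (2004) gave polynomial time algorithms for Haar wavelets and posed the problem for the Fourier basis.

We determine the approximability of the Fourier problem, up to an absolute constant, in terms of the ratio $\kappa$ of the largest importance to the smallest. Fix $\kappa$ and $\alpha\ge1$, and let the length $N$ be arbitrary. Unless P = NP, the best factor by which a polynomial time algorithm using $\alpha B$ terms can approximate the optimal $B$-term error is $\Theta(1+\kappa/\alpha)$. The upper bound is a standard greedy argument. The lower bound is our main result, and it holds for real signals whose importance takes only the values $1$ and $\kappa$.

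In particular, with $B$ terms, ignoring the importance and applying Parseval's theorem has the best worst-case guarantee up to a constant. It also follows, assuming only P ≠ NP, that sparse least squares needs a number of terms linear in the condition number.

## 1 Introduction

Sparse approximation represents a signal $\mathbf A$ on $N$ points by a combination $\mathbf R$ of a few vectors from a dictionary. In the nonuniform version [14], point $t$ has an *importance* $\pi[t]$, and the error is
$$\|\mathbf R-\mathbf A\|_\pi^2=\frac1N\sum_t\pi[t]\,|\mathbf R[t]-\mathbf A[t]|^2 .$$
We study the Fourier basis, which is Problem 8 of [14]. Scaling $\pi$ does not change the problem, so we take its values to lie in $[1,\kappa]$.

**Problem 1** *Given a signal $\mathbf A$, an importance $\pi\in[1,\kappa]^N$ and an integer $B$, find a linear combination $\mathbf R$ of at most $B$ Fourier basis vectors, with arbitrary coefficients, that minimizes $\|\mathbf R-\mathbf A\|_\pi^2$.*

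Write $\mathrm{OPT}_B$ for the minimum. For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* has at most $\alpha B$ terms and error at most $\beta\cdot\mathrm{OPT}_B$.

When $\kappa=1$, Parseval's theorem says to keep the $B$ largest coefficients. The same rule gives a $(1,\kappa)$-approximation in general, without looking at $\pi$. The question is how much an efficient algorithm can gain by looking at $\pi$. Our contributions are as follows.

1. There is an absolute constant $c>0$ such that, for every fixed integer $\kappa$, finding an $(\alpha,\beta)$-approximation is NP-hard whenever $\alpha\beta\le c\kappa$. This holds for real signals and $\pi\in\{1,\kappa\}^N$ (Theorem 2).

2. A greedy algorithm attains $\beta=1+64\kappa/\alpha$ for every $\alpha\ge1$ (Theorem 1). So the hardness is tight, up to a constant, along the whole tradeoff. At $\alpha=1$, Parseval's rule is already optimal up to a constant.

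3. The same lower bound holds for sparse least squares with condition number $\kappa$ (Theorem 3). This proves the barrier conjectured by Axiotis and Sviridenko [1] from P ≠ NP, and in the linear form $\Omega(\kappa)$.

The reduction is deterministic and runs in polynomial time for each fixed $\kappa$. The lengths it produces are a power of two times three odd primes. We have not tried to optimize $c$, which is very small.

The difficulty is that a reduction cannot design the dictionary. The weighted inner product of two Fourier vectors depends only on the difference of their frequencies, so a constraint imposed on some frequencies is also imposed on all their translates. Moreover, a tight bound allows only a constant loss in $\kappa$, however large the gadgets are.

We combine three devices. *Bundling* packs many signals, each with its own importance, into one signal while making them share their frequencies. A *label gadget* makes a sparse set of frequencies name a label. A *gate gadget* makes that label usable only if the frequencies of a neighboring vertex name a consistent label. Both gadgets are translation invariant, and each device loses only an absolute constant.

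Section 2 gives background and earlier work. Section 3 presents the algorithm and Section 4 the hardness proof. Section 5 treats general least squares, and Section 6 lists open problems.

## 2 Background

### 2.1 The Fourier basis

Let $e(\theta)$ be the point of the unit circle at an angle of $\theta$ full turns. The Fourier vectors on $\mathbb Z_N$ are $\chi_f(t)=e(ft/N)$. Norms and inner products of signals are averages over $t$, so these vectors are orthonormal. We write $\hat U(f)$ for the coefficients of a signal $U$. Its *spectrum* is the set where they are nonzero.

The real Fourier basis consists of sines and cosines. A $B$-term combination of these has at most $2B$ complex terms, and a real signal with $B$ complex terms has at most $B$ real terms. Theorems 1 and 2 hold for both bases.

We also use trigonometric polynomials $F(\theta)=\sum_{z\in\mathbb Z^d}\hat F(z)e(z\cdot\theta)$ on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with the $L^2$ norm. Their *degree* means the degree in each variable.

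### 2.2 Earlier work

For Haar wavelets, [14] finds the best subset of the signal's own coefficients in polynomial time, for any $\pi$. Guha and Harb [8] give approximation schemes when the coefficients are free. Matias and Urieli [13] adapt the basis to $\pi$. For the Fourier basis, sparse signals can be recovered from randomly chosen samples [3], but this does not address a prescribed importance.

For arbitrary dictionaries, sparse approximation is NP-hard [15]. Under stronger complexity assumptions it stays hard with large slack in both terms and error [7]. These reductions construct their own dictionaries.

The closest work concerns the condition number. Axiotis and Sviridenko [1] come within any additive tolerance of the best $B$-term error using $O(\kappa B)$ terms, where $\kappa$ is a restricted condition number. They conjectured that the linear dependence is necessary. Lin, Mirrokni and Woodruff [12] rule out $O(\kappa^{1-\gamma}B)$ terms for general matrices, for every fixed $\gamma>0$, under a form of the Small-Set Expansion Hypothesis.

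### 2.3 Two-to-two games

A *2-to-2 game* has a bipartite graph, a probability distribution on its edges, and an alphabet $\Sigma=\{0,\dots,Q-1\}$. Each edge carries a relation on $\Sigma\times\Sigma$ in which every label on either side has exactly two partners. Such a relation is the union of two bijections $\rho_1,\rho_2$ from left labels to right labels. The *value* of the game is the largest probability of the edges satisfied by one labeling of the vertices.

We use the 2-to-2 Games Theorem of Khot, Minzer and Safra and of Dinur, Khot, Kindler, Minzer and Safra.

**Fact 1 ([5, 10, 11])** *For every $\delta>0$ there is a $Q$ for which it is NP-hard to distinguish 2-to-2 games of value at least $1-\delta$ from those of value at most $\delta$.*

## 3 A Polynomial Time Algorithm

The algorithm is orthogonal matching pursuit started from Parseval's rule, and the analysis is the standard one [4, 17]. It works for any orthonormal basis. As usual for Fourier computations, we count arithmetic operations.

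Let $\Lambda_0$ index the $B$ largest coefficients of $\mathbf A$. Given $\Lambda_j$, let $\mathbf R_j$ be the weighted least squares fit on $\Lambda_j$. Form $\Lambda_{j+1}$ by adding an $f$ that maximizes $|\langle\mathbf A-\mathbf R_j,\chi_f\rangle_\pi|$, and call this maximum $\gamma_j$.

Let $\mathbf R^*$ be optimal and write $\mathrm{OPT}=\mathrm{OPT}_B$. Since $\pi\ge1$, we have $\|\mathbf A-\mathbf R^*\|^2\le\mathrm{OPT}$. By Parseval's theorem, the energy of $\mathbf A$ outside $\Lambda_0$ is also at most $\mathrm{OPT}$. Hence $\mathbf R_0$ has error at most $\kappa\,\mathrm{OPT}$. Also, the coefficients of $\mathbf R^*$ outside $\Lambda_0$ have $\ell_2$ norm at most $2\sqrt{\mathrm{OPT}}$, and so $\ell_1$ norm at most $2\sqrt{B\,\mathrm{OPT}}$.

Put $\Delta_j=\|\mathbf A-\mathbf R_j\|_\pi^2-\mathrm{OPT}$. The residual is $\pi$-orthogonal to the vectors in $\Lambda_j$, so
$$\Delta_j\le2\,\mathrm{Re}\langle\mathbf A-\mathbf R_j,\mathbf R^*-\mathbf R_j\rangle_\pi\le4\gamma_j\sqrt{B\,\mathrm{OPT}} .$$
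The next step lowers the error by at least $\gamma_j^2/\kappa$. While $\Delta_j>0$, this is at least $\Delta_j^2/(16\kappa B\,\mathrm{OPT})$. Taking reciprocals gives $\Delta_j\le16\kappa B\,\mathrm{OPT}/j$.

For $\alpha<2$ we output $\mathbf R_0$. Otherwise we take $j=\lfloor(\alpha-1)B\rfloor\ge\alpha B/4$ steps.

**Theorem 1** *For every $\alpha\ge1$, an $(\alpha,\,1+64\kappa/\alpha)$-approximation for Problem 1 can be found in polynomial time.*

## 4 Matching Hardness

### 4.1 Bundling many signals into one

We first reduce from a simultaneous approximation problem, in the sense of [18]. Let $G$ be a cyclic group of odd order. For $s=1,\dots,J$, let $\mathbf A_s$ be a complex signal on $G$, with importance $\pi_s\in\{1,\kappa\}^G$ and weight $\omega_s>0$. For a set $S$ of frequencies, define
$$\mathrm{err}(S)=\sum_s\omega_s\min_{\mathrm{spectrum}(\mathbf R)\subseteq S}\|\mathbf R-\mathbf A_s\|^2_{\pi_s}.$$

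Take a power of two $M=O(J^2)$ and a *Sidon set* $Z\subset\mathbb Z_M$ of size $2J$. This means that $z_1+z_2=z_3+z_4$ in $Z$ forces $\{z_1,z_2\}=\{z_3,z_4\}$. For example, use $2J$ of the numbers $2pi+(i^2\bmod p)$, $0\le i<p$, with a prime $2J<p\le4J$ and $M\ge4p^2$ [6].

Identify $\mathbb Z_M\times G$ with $\mathbb Z_N$, where $N=M|G|$, and view a signal as $M$ rows. Give each $s$ two rows indexed by elements of $Z$. They hold $\sqrt{\omega_s}\,\mathrm{Re}\,\mathbf A_s$ and $\sqrt{\omega_s}\,\mathrm{Im}\,\mathbf A_s$, and both have importance $\pi_s$. Every other row is zero and has importance $\kappa$. This defines a real instance $(\mathbf A,\pi)$ of Problem 1.

**Lemma 1 (Bundling)** *(i) Every $S$ gives a real representation of $\mathbf A$ with at most $2M|S|$ terms and error $\mathrm{err}(S)/M$. (ii) Every representation with $B'$ complex terms and error $E$ gives an $S$ with $|S|\le8B'/M$ and $\mathrm{err}(S)\le4ME$.*

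*Proof.* For (i), fill the rows in the same way using the optimal representations of the $\mathbf A_s$. The spectrum lies in $\mathbb Z_M\times(S\cup-S)$.

For (ii), we use the classical fourth moment bound for Sidon sets [16]. Let $F$ be a signal on $\mathbb Z_M$ with at most $M/8$ terms, and let $U=F1_Z$. The Sidon property gives $\sum|\hat U|^4\le(2/M)\|U\|^4$. By Cauchy–Schwarz, the energy of $U$ on the spectrum of $F$ is at most $\|U\|^2/2$. Thus $\|U\|^2=\langle U,F\rangle\le\|U\|\|F\|/\sqrt2$. So $F$ has no more energy on $Z$ than off $Z$.

Write the given representation as $\mathbf R(z,t)=\sum_fF_f(z)\chi_f(t)$. Let $S$ consist of the $f$ for which $F_f$ has more than $M/8$ terms, so $|S|\le 8B'/M$. Split $\mathbf R=\mathbf R'+\mathbf R''$ according to $f\in S$ and $f\notin S$.

The energy of $\mathbf R''$ on the rows in $Z$ is at most its energy on the other rows. That in turn is at most the energy of $\mathbf R$ on the other rows, where $\mathbf A=0$ and $\pi=\kappa$. Hence $\mathbf R'$ has error at most $2E$ on the rows in $Z$. For each $s$, add the first row to $\sqrt{-1}$ times the second and divide by $\sqrt{\omega_s}$. This loses another factor of at most two. ∎

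### 4.2 Two gadgets

Fix integers $2\le r\le\kappa$. The gap in terms will be of order $r$, and the gap in error of order $\kappa/r$. Apply Fact 1 with $\delta=10^{-5}\kappa^{-2}$ to get $Q\ge2$, and put
$$\nu=10^{-6}\kappa^{-2},\qquad \ell=256Qr,\qquad W=[0,\ell)^\Sigma .$$
All boxes are sets of integer points. A *slab* is a set $\{y\in\mathbb Z^\Sigma:y_\sigma\equiv j\pmod r\}$, and $\sigma$ is its *label*.

**The Label Gadget.** Encoding a label by a coordinate is the idea of the long code [2]. Sums of one-coordinate functions are used in a similar way in geometric hardness results such as [9].

Let $V$ be the space of functions $\psi(y)=\sum_\sigma\psi_\sigma(y_\sigma)$, where each $\psi_\sigma$ has period $r$ and mean zero. For $\varphi:\mathbb Z^\Sigma\to\mathbb C$ and a *corner* $g\in\mathbb Z^\Sigma$, let
$$\mathrm{dist}_g(\varphi)^2=\min_{\psi\in V}\ \mathbb E_{y\in g+W}|\varphi(y)-\psi(y)|^2 .$$
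We call $g+W$ a *window*. If $\varphi$ is $r$ times the indicator of a slab, then $\varphi-1\in V$. The next lemma says that a sparse function cannot do this, even roughly, without favoring some slab.

**Lemma 2** *Let $H\subseteq g+W$ have density at most $1/128$ in $g+W$, and density at most $1/8$ in the intersection of $g+W$ with each slab. For every function $\lambda$ and constant $\lambda_0$,*
$$\mathbb E_{y\in g+W}\big[|\lambda(y)|^21_{y\notin H}\big]+\mathrm{dist}_g(\lambda-\lambda_0)^2\ge|\lambda_0|^2/4 .$$

*Proof.* Let $\psi\in V$ be nearest to $\lambda-\lambda_0$. Split $|\psi|^2$ into $\sum_\sigma|\psi_\sigma|^2$ and $\sum_{\sigma\ne\sigma'}\psi_\sigma\overline{\psi_{\sigma'}}$. By the slab condition, the first sum contributes at most $\frac18\mathbb E|\psi|^2$ to $\mathbb E[|\psi|^21_H]$. By independence of the coordinates, the second sum has mean square at most $2(\mathbb E|\psi|^2)^2$. So it contributes at most $\sqrt{2/128}\,\mathbb E|\psi|^2=\frac18\mathbb E|\psi|^2$.

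For $F=\lambda_0+\psi$, it follows that
$$\mathbb E[|F|^21_H]\le|\lambda_0|^2/64+\mathbb E|\psi|^2/2\le\mathbb E|F|^2/2 .$$
Therefore $\mathbb E[|F|^21_{H^c}]\ge|\lambda_0|^2/2$. Now use $|F|^2\le2|\lambda|^2+2|\lambda-F|^2$. ∎

Distance from $V$ can be measured by a bounded weight. Let $o_1,o_2,\dots$ be a real orthonormal basis, in counting measure, of the orthogonal complement of $V|_W$ in $\mathbb C^W$. Put
$$O_j(\theta)=|W|^{-1/2}\sum_{y\in W}o_j(y)e(-y\cdot\theta),\qquad m(\theta)=\sum_j|O_j(\theta)|^2 .$$
Bessel's inequality gives $0\le m\le1$. If $F$ is the polynomial with coefficients $\varphi$, then
$$\sum_j\big|\widehat{O_jF}(g)\big|^2=\mathrm{dist}_g(\varphi)^2,\qquad\text{so}\qquad\int m|F|^2=\sum_g\mathrm{dist}_g(\varphi)^2. \tag{1}$$

**The Gate Gadget.** Choose $h$ with $2^h\ge1000|W|$. Let $\mathrm{sq}_k$ be the Fejér mean of degree $k$ of the $\pm1$ square wave on $\mathbb T$. Define
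$$b(\xi)=\tfrac12\Big(1+\prod_{l=1}^h\mathrm{sq}_k(\xi_l)\Big),\qquad\xi\in\mathbb T^h .$$
Then $0\le b\le1$ and $\int b=1/2$. Choose $k$ so large that $\int b(1-b)\le\nu$. The nonconstant part of $b$ then has energy at least $1/4-\nu$.

Let $\mu$ be the probability distribution on $\mathbb Z^h\setminus\{0\}$ proportional to $|\hat b|^2$. It is invariant under sign changes of coordinates, and is supported on points with no zero coordinate. A line through the origin and such a point has $2^{h-1}$ distinct images under sign changes. Hence
$$\text{every line through the origin has $\mu$-measure at most }2^{1-h}. \tag{2}$$

Take three variables $\xi_0,\xi_1,\xi_2\in\mathbb T^h$ and write $b_i=b(\xi_i)$. Define
$$q_+=b_0(1-b_1)(1-b_2),\qquad q_-=(1-b_0)b_1b_2,\qquad q_*=b_0b_1b_2,$$
$$\Psi_j=b_0+b_j-1\quad(j=1,2).$$
We have $q_++q_-+q_*\le1$ and $|\Psi_j|\le1$. Each of $|q_\pm\Psi_j|$ and $|q_*(\Psi_j-1)|$ is at most $b_0(1-b_0)+b_j(1-b_j)$, which is at most $1/2$. Thus
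$$\|q_\pm\Psi_j\|^2\le\nu,\qquad\|q_*(\Psi_j-1)\|^2\le\nu. \tag{3}$$

So one can be nearly $0$ where $q_\pm$ live and nearly $1$ where $q_*$ lives, using the variable $\xi_0$ together with either $\xi_1$ or $\xi_2$. The next lemma says that both ingredients are necessary. Let $\Pi$ denote truncation to degree $k$.

**Lemma 3** *Let $X=a_0(\xi_0)+a_1(\xi_1)+a_2(\xi_2)$ be a trigonometric polynomial. Call $i$ **light** if the spectrum of $a_i$ has $\mu$-measure at most $1/2$. If $0$ is light, or if both $1$ and $2$ are light, then*
$$\Big|8\int q_*X\Big|\le44\max\big(\|\Pi(q_+X)\|,\|\Pi(q_-X)\|\big).$$

*Proof.* For functions $u_i$ on $\mathbb T^h$ of integral $1$, put
$$[u_0,u_1,u_2]=\int X\,u_0(\xi_0)u_1(\xi_1)u_2(\xi_2)=\sum_i\int a_iu_i .$$
Let $u^+=2b$ and $u^-=2(1-b)$, so that $8\int q_*X=[u^+,u^+,u^+]$.

For a light $i$, let $b'$ be the part of $b$ on the nonzero frequencies outside the spectrum of $a_i$. Then $\|b'\|^2\ge1/9$. The polynomial $\gamma=\overline{b'}/\|b'\|^2$ has degree at most $k$ and norm at most $3$. It satisfies $\int\gamma=\int a_i\gamma=0$ and $\int b\gamma=1$. Therefore $v_i^+=b\gamma$ and $v_i^-=-(1-b)\gamma$ both have integral $1$, and $\int a_iv_i^+=\int a_iv_i^-$.

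In the two cases of the lemma we get, respectively,
$$[u^+,u^+,u^+]=[u^+,u^-,u^-]-[v_0^+,u^-,u^-]+[v_0^-,u^+,u^+],$$
$$[u^+,u^+,u^+]=[u^-,u^+,u^+]-[u^-,v_1^+,v_2^+]+[u^+,v_1^-,v_2^-].$$
Each bracket on the right is the integral of $q_+X$ or $q_-X$ against a polynomial of degree at most $k$. The norms of these polynomials sum to at most $8+18+18=44$. ∎

The two gadgets are combined in the single weight
$$w(\theta,\xi)=q_+^2+q_-^2+m(\theta)\,q_*^2\in[0,1]$$
on $\mathbb T^\Sigma\times\mathbb T^{3h}$.

### 4.3 The reduction

Choose a multiple $L\ge\ell$ of $r$ so large that
$$(L+\ell)^Q-(L-\ell)^Q\le\nu L^Q/r^2. \tag{4}$$
Put
$$Y=[0,L)^\Sigma,\qquad\Omega=[-L,2L)^\Sigma\times[-2k,2k]^{3h},\qquad D=3QL .$$
All parameters so far depend only on $\kappa$ and $r$.

**Frequencies.** Let the game have $n$ vertices. A vertex whose edges have total probability $d$ gets $\lceil nd\rceil$ *copies*. Each side has at most $2n$ copies, which we number from $0$. If we pick a random edge and then a random copy of one given end, each copy has probability at most $1/n$.

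Let $P=20|\Omega|nD^Q$. Choose distinct primes $p_0,p_1,p_2$ in $(P,8P]$, and set
$$G=\mathbb Z_{p_0}\times\mathbb Z_{p_1}\times\mathbb Z_{p_2},\qquad K=nD^Q|G|/P .$$
The group $G$ is cyclic. For a copy $u$ and $y\in\mathbb Z^\Sigma$, let $\iota(u,y)=uD^Q+\sum_\sigma y_\sigma D^\sigma$. For $y\in[0,D)^\Sigma$, these are distinct integers in $[0,P)$.

The *plane* $(i,u,y)$, for such $y$, is the set of frequencies in $G$ whose $i$th coordinate is $\iota(u,y)$. We use left copies for $i=0$ and right copies for $i=1,2$. Each plane has between $|G|/(8P)$ and $|G|/P$ points, and planes of the same *type* $i$ are disjoint.

**Tests.** A *test* $s$ consists of the following random choices.

- An edge, with its bijections $\rho_1,\rho_2$, and uniform copies $u,v$ of its left and right ends.
- Independent uniform offsets $a,a'\in(r\mathbb Z)^\Sigma\cap[0,D-L]^\Sigma$. Since $D=3QL$, each has at least $\frac12(D/r)^Q$ possible values.
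- For $i=0,1,2$ and $l=1,\dots,h$, an independent uniform vector $d_{i,l}\in G$ with $i$th coordinate zero.

Let $\omega_s$ be the probability of $s$. There are polynomially many tests, since $h$ and $D^Q$ are constants.

Bijections act on vectors by $(\rho y)_{\rho(\sigma)}=y_\sigma$. For $z=(y,\eta_0,\eta_1,\eta_2)\in\mathbb Z^\Sigma\times(\mathbb Z^h)^3$, the test defines the affine map
$$f(z)=\big(\iota(u,a+y),\ \iota(v,a'+\rho_1y),\ \iota(v,a'+\rho_2y)\big)+\sum_{i,l}\eta_{i,l}\,d_{i,l}.$$
For $y\in Y$, the point $f(y,0)$ lies in one plane of each type. We call these *the planes of $y$*. Changing only $\eta_i$ moves the point within its plane of type $i$.

Call the test *proper* if $f$ is injective on $\Omega$. Two points of $\Omega$ with the same $\eta$ never collide, because $3L\le D$ and $D^Q<P$. Two points with different $\eta$ collide with probability at most $P^{-2}$. So a test is improper with probability at most $|\Omega|^2/P^2\le1/400$.

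**Signals and importances.** Since $f$ is affine, each $t\in G$ has a point $\Theta_s(t)$ on the torus with
$$\chi_{f(z)}(t)=\chi_{f(0)}(t)\,e(z\cdot\Theta_s(t))\quad\text{for all }z.$$
For a trigonometric polynomial $F$, put $F^s=\sum_z\hat F(z)\chi_{f(z)}=\chi_{f(0)}\cdot(F\circ\Theta_s)$. We will use two facts.

- If $s$ is proper and $F$ has spectrum in $\Omega$, then $\|F^s\|=\|F\|$.
- Multiplying any signal $U$ by $F\circ\Theta_s$ convolves the sequence $z\mapsto\hat U(f(z))$ with $\hat F$.

Let $F_Y(\theta)=\sum_{y\in Y}e(y\cdot\theta)$. The signal of a proper test is $\mathbf A_s=(F_Y\Psi_1)^s$, and that of an improper test is zero.

Set $\pi_s[t]=\kappa$ if $w(\Theta_s(t))\ge1/\kappa$, and $\pi_s[t]=1$ if $w(\Theta_s(t))\le1/(2\kappa)$. In between, either value may be used, so $w$ need only be computed to constant precision. In all cases
$$\kappa\,w(\Theta_s(t))\le\pi_s[t]\le1+2\kappa^2w(\Theta_s(t)). \tag{5}$$
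This completes the simultaneous instance.

### 4.4 Games of high value

**Lemma 4** *If the game has value at least $1-\delta$, some $S$ has $|S|\le6K/r$ and $\mathrm{err}(S)\le6r|Y|$.*

*Proof.* Give each copy the label of its vertex in an optimal labeling. Let $S$ be the union of the planes $(i,u,y)$ with $y_{\mathrm{label}(u)}\equiv0\pmod r$. Then $|S|\le3\cdot2n\cdot(D^Q/r)\cdot|G|/P=6K/r$.

Consider a proper test whose edge is satisfied through $\rho_j$, and let $\sigma$ be its left label. Let $\varphi$ equal $r$ on $\{y\in Y:y_\sigma\equiv0\}$ and zero elsewhere. Let $F_\varphi$ be the polynomial with coefficients $\varphi$, so $\|F_\varphi\|^2=r|Y|$.

We represent $\mathbf A_s$ by $(F_\varphi\Psi_j)^s$. Each of its frequencies lies in the plane of type $0$ or type $j$ of some $y$ with $y_\sigma\equiv0$. Both planes are contained in $S$.

Put $\Delta=F_\varphi\Psi_j-F_Y\Psi_1$. Then $\|\Delta\|^2\le4r|Y|$, and (3) gives $\|q_\pm\Delta\|^2\le4r\nu|Y|$. By (3) again, $q_*\Delta$ differs from $q_*(F_\varphi-F_Y)$ by a polynomial of squared norm at most $4r\nu|Y|$.

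The function $\varphi-1_Y$ agrees with an element of $V$ on every window inside $Y$, and vanishes on windows disjoint from $Y$. Every other window has $\mathrm{dist}_g^2\le r^2$. So (1) and (4) give $\int m|F_\varphi-F_Y|^2\le\nu|Y|$. Altogether,
$$\int w|\Delta|^2\le8r\nu|Y|+2(\nu+4r\nu)|Y|\le18r\nu|Y| .$$

The polynomials $\Delta$, $q_\pm\Delta$ and $O_{j'}q_*\Delta$ all have spectrum in $\Omega$, so these estimates carry over to $G$. By (5), the error of the test is at most $4r|Y|+36\kappa^2r\nu|Y|\le5r|Y|$.

For all other tests we use the zero representation. It has error $0$ on improper tests and at most $\kappa|Y|$ on unsatisfied edges. The total is at most $(5r+\kappa\delta)|Y|\le6r|Y|$. ∎

### 4.5 Games of low value

In this subsection the game has value at most $\delta$, and $S\subseteq G$ is an arbitrary set with
$$|S|\le c_0K,\qquad c_0=2^{-19}.$$
Note that $S$ is fixed before the test is drawn.

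**Decoding Labels.** A plane is *dense* if $S$ contains more than a quarter of it. There are at most $32c_0nD^Q$ dense planes of each type. Let $H_i(u)$ be the set of $y$ for which the plane $(i,u,y)$ is dense.

A *block* is a window inside $[0,D)^\Sigma$ whose corner lies in $(r\mathbb Z)^\Sigma$. There are at most $(D/r)^Q$ blocks, and each point lies in at most $(\ell/r)^Q$ of them.

For given $i$ and $u$, call a block *crowded* if $H_i(u)$ has density more than $1/256$ in it. The *list* of an uncrowded block consists of the labels of those slabs in whose intersection with the block $H_i(u)$ has density more than $1/32$. Crowded blocks have empty lists.

A list has at most $16r$ labels. To see this, let $I$ be the indicator of $H_i(u)$ on the block. The functions $\mathbb E[I\mid y_\sigma\bmod r]-\mathbb EI$ are projections of $I$ onto mutually orthogonal spaces, so their mean squares sum to at most $1/256$. Each listed $\sigma$ contributes at least $64^{-2}/r$.

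**Good Windows.** Fix a corner $g\in[0,L-\ell]^\Sigma$. Let $\bar g$ be $g$ with each coordinate rounded down to a multiple of $r$. A test determines three blocks:

- $a+\bar g+W$, for type $0$ and copy $u$;
- $a'+\rho_j\bar g+W$, for type $j=1,2$ and copy $v$.

We say $g$ is *good* for the test if all of the following hold.

(a) The test is proper.

(b) None of the three blocks is crowded.

(c) For $j=1,2$, no $\sigma$ in the type $0$ list has $\rho_j(\sigma)$ in the type $j$ list.

(d) $S$ contains no point $f(y,\eta)$ with $(y,\eta)\in\Omega$ and two or more of $\eta_0,\eta_1,\eta_2$ nonzero.

(e) Suppose $y\in g+W$ and its plane of type $i$ is not dense. Then the set of $\eta_i$ with $f(y,\eta)\in S$, the other two components of $\eta$ being zero, has $\mu$-measure at most $1/2$.

**Lemma 5** *Each corner is good with probability at least $1/2$.*

*Proof.* We have seen that (a) fails with probability at most $1/400$.

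*(b).* Given the edge and the copies, each of the three blocks takes any given value with probability at most $2(r/D)^Q$. Each copy has probability at most $1/n$. So the expected density of $H_i$ in the type $i$ block is at most
$$\frac{2}{nD^Q}\sum_u|H_i(u)|\le64c_0 .$$
By Markov's inequality, (b) fails with probability at most $3\cdot2^{14}c_0<1/10$.

*(c).* Fix $j$ and label the game at random. Each vertex picks a uniform copy, a uniform block and a uniform label from the resulting list. Left vertices use type $0$ and right vertices use type $j$. If the list is empty, the label is arbitrary.

Given the edge, the left and right choices of a test are independent. Each has at most twice the probability it has in this labeling. So if (c) fails for $j$ with probability $p$, the labeling has expected value at least $p/(4(16r)^2)$. This is at most $\delta$. Hence (c) fails with probability at most $2048r^2\delta<1/10$.

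*(d).* Each point in question is uniform in $G$, because two different coordinate planes through the origin span $G$. So (d) fails with probability at most $|\Omega||S|/|G|\le1/20$.

*(e).* Condition on everything except the $d_{i,l}$. For $\eta_i$ in the support of $\mu$, the point $f(y,\eta)$ is uniform in its plane. Two nonparallel values of $\eta_i$ have a nonzero $2\times2$ minor of absolute value at most $2k^2<P$. They therefore give independent points.

The measure in (e) thus has mean at most $1/4$, and by (2) it has variance at most $2^{1-h}$. By Chebyshev's inequality it exceeds $1/2$ with probability at most $2^{5-h}$. A union bound over the $3|W|$ pairs $(y,i)$ gives less than $1/10$.

The five bounds sum to less than $1/2$. ∎

**Lemma 6** *We have $\mathrm{err}(S)\ge c_1\kappa|Y|$, where $c_1=10^{-6}$.*

*Proof.* Fix a proper test and a representation $\mathbf R$ with spectrum in $S$. For $y\in Y$, define
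$$X_y(\xi)=\sum_{\eta\in[-2k,2k]^{3h}}\hat{\mathbf R}(f(y,\eta))\,e(\eta\cdot\xi),\qquad\lambda(y)=8\int q_*X_y,$$
$$\tau_y=\|\Pi(q_+(X_y-\Psi_1))\|^2+\|\Pi(q_-(X_y-\Psi_1))\|^2 .$$
Let $\lambda_0=8\int q_*\Psi_1$. By (3), $|\lambda_0-1|\le8\sqrt\nu\le1/2$.

Let $\mathcal E$ be the average of $w(\Theta_s(t))\,|\mathbf R[t]-\mathbf A_s[t]|^2$ over $t$. By (5), the error of $\mathbf R$ is at least $\kappa\mathcal E$. Also, $\mathcal E$ is the total energy of the products of $\mathbf R-\mathbf A_s$ with $q_+$, $q_-$ and the $O_jq_*$, each composed with $\Theta_s$.

In the first two products, keep only the coefficients at $f(y,\eta)$ with $y\in Y$ and $\eta\in[-k,k]^{3h}$. In the others, keep only those at $f(g,0)$ with $g\in[0,L-\ell]^\Sigma$. Within each product these frequencies are distinct. The kept coefficients depend only on the $X_y$, since $q_\pm$ and $q_*$ have degree at most $k$. Using (1),
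$$\mathcal E\ge\sum_{y\in Y}\tau_y+\frac1{64}\sum_{g\in[0,L-\ell]^\Sigma}\mathrm{dist}_g(\lambda-\lambda_0)^2. \tag{6}$$

Now let $g$ be good. Let $H$ consist of the $y\in g+W$ whose plane of type $0$ is dense and which also have a dense plane of type $1$ or $2$.

We check that $H$ meets the hypotheses of Lemma 2. Moving the corner from $g$ to $\bar g$ changes any density, overall or within a slab, by at most $Qr/\ell=1/256$. So by (b), $H$ has density at most $1/128$.

Suppose $H$ had density more than $1/8$ in a slab with label $\sigma$. Then $\sigma$ would be in the type $0$ list. Also, for some $j\in\{1,2\}$, more than $1/16$ of the points of this slab in $g+W$ would have a dense plane of type $j$. This would put $\rho_j(\sigma)$ in the type $j$ list, contradicting (c).

Next consider $y\in(g+W)\setminus H$. By (d), $X_y$ has the form required by Lemma 3. By (e), either $0$ is light or both $1$ and $2$ are light. Lemma 3 and (3) give
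$$|\lambda(y)|^2\le44^2(\sqrt{\tau_y}+\sqrt\nu)^2\le4000(\tau_y+\nu).$$
Lemma 2 now yields
$$4000\,\mathbb E_{y\in g+W}\,\tau_y+\mathrm{dist}_g(\lambda-\lambda_0)^2\ge\tfrac1{16}-4000\nu\ge\tfrac1{20}.$$

Sum this over the good corners. Each $y$ lies in at most $|W|$ windows, so (6) shows that $\mathcal E$ is at least $1/80000$ times the number of good corners. Improper tests have no good corners.

By (4) there are at least $|Y|/2$ corners, and by Lemma 5 the expected number of good ones is at least $|Y|/4$. Hence $\mathrm{err}(S)\ge\kappa|Y|/320000$. ∎

### 4.6 Putting things together

Let $c=c_0c_1/10^5$ and suppose $\alpha\beta\le c\kappa$. Take $r=\lceil192\alpha/c_0\rceil$, which lies between $2$ and $\kappa$. Bundle the tests by Lemma 1, and put
$$B=\lfloor12KM/r\rfloor,\qquad E_0=6r|Y|/M .$$

If the game has value at least $1-\delta$, Lemmas 1(i) and 4 give a real representation with at most $B$ terms and error at most $E_0$.

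Suppose the game has value at most $\delta$. We have $2\alpha B\le c_0KM/8$. By Lemmas 1(ii) and 6, every representation with at most $2\alpha B$ complex terms has error at least
$$\frac{c_1\kappa|Y|}{4M}=\frac{c_1\kappa}{24r}\,E_0\ge16\beta E_0 .$$
The factor $2$ in the number of terms covers the real basis.

Finally, round $\mathbf A$ to a rational signal within distance $\sqrt{E_0}$ in $\|\cdot\|_\pi$. This needs $O(\log N)$ bits per entry. The two error bounds become at most $4E_0$ and at least $9\beta E_0$. With $E=4E_0$, Fact 1 gives our main result.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Fix an integer $\kappa$ and $\alpha,\beta\ge1$ with $\alpha\beta\le c\kappa$. Given $N$, a signal $\mathbf A\in\mathbb Q^N$, an importance $\pi\in\{1,\kappa\}^N$, an integer $B$ and a rational $E>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_B\le E\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor\alpha B\rfloor}>\beta E .$$
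*Hence, unless P = NP, no polynomial time algorithm finds an $(\alpha,\beta)$-approximation for Problem 1.*

Together with Theorem 1, this shows that the best achievable $\beta$ is $\Theta(1+\kappa/\alpha)$ unless P = NP. If the importance is unrestricted, no pair of constants $(\alpha,\beta)$ is then achievable.

## 5 Extension to Sparse Least Squares

In sparse least squares we are given a matrix $\Phi$ and a vector $y$, and we minimize the squared Euclidean error $\|\Phi x-y\|_2^2$ over $x$ with at most $B$ nonzero entries. Its *condition number* is the ratio of the extreme eigenvalues of $\Phi^T\Phi$.

Take an instance from Theorem 2 with parameters $\lfloor\kappa/9\rfloor$, $\alpha$ and $100\beta$. Let $F$ be the real orthogonal Fourier matrix, and put $a=F^T\mathbf A$ and $\Phi_0=\mathrm{diag}(\sqrt\pi)F$. The error of the representation $Fx$ is $\|\Phi_0(x-a)\|_2^2/N$. The singular values of $\Phi_0$ lie in $[1,\sqrt{\kappa}/3]$.

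Round $\Phi_0$ to a rational matrix $\Phi$ within $1/2$ in operator norm. Every error changes by a factor between $1/4$ and $9/4$, and the condition number is at most $\kappa$. Let $y=\Phi a'$ for a sufficiently close rational approximation $a'$ of $a$. The gap in error remains larger than $\beta$.

**Theorem 3** *There is an absolute constant $c'>0$ such that, for fixed $\kappa,\alpha,\beta\ge1$ with $\alpha\beta\le c'\kappa$, it is NP-hard to find an $(\alpha,\beta)$-approximation for sparse least squares with a square rational matrix of condition number at most $\kappa$.*

Restricted condition numbers never exceed the global one. So the $O(\kappa B)$ terms of [1] cannot be improved to $o(\kappa)B$ in polynomial time unless P = NP, even if twice the optimal error is allowed. For randomized algorithms the same holds unless NP ⊆ BPP. Compared with [12], this replaces the Small-Set Expansion Hypothesis by a standard assumption, and the exponent $1-\gamma$ by $1$.

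## 6 Concluding Remarks

One might hope that the structure of the Fourier basis would help under nonuniform importance, as the tree structure of Haar wavelets does. For worst-case guarantees in terms of $\kappa$, it helps by at most a constant factor. We close with three questions that our reduction leaves open.

**Problem 2** *Does Theorem 2 hold when $N$ is a power of two, or a prime?*

The three prime factors let us sample each plane in an exactly pairwise independent way. Other lengths would need an approximate substitute for the planes.

**Problem 3** *Determine the approximability when $\kappa$ is close to $1$, and when $\kappa$ grows polynomially with $N$.*

Theorem 2 says nothing for $\kappa<1/c$, and the degree of the polynomial in our reduction grows quickly with $\kappa$.

**Problem 4** *Can the tradeoff be beaten when $\pi$ has few constant pieces, or has a short description?*

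These are the well-behaved importances of [14]. Our hard importances take only two values, but they may switch between them very often.
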